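# The exact Le Cam distance between sampled and continuous observation of a Cox–Ingersoll–Ross diffusion under the strict Feller condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare $n$ observations of an ergodic Cox–Ingersoll–Ross (CIR) diffusion, taken with mesh $\Delta$, with observation of the whole path. On every compact set of drift parameters with Feller index above 1, the two experiments are globally asymptotically equivalent as $\Delta\to0$, whatever the horizon. This strengthens the known local asymptotic normality. When the horizon grows faster than $\log^2n$, we determine the Le Cam distance over a parameter rectangle up to a factor $1+o(1)$. It is an explicit constant times $\Delta^{r-1}$, $\Delta^2\log(1/\Delta)$ or $\Delta^2$, according as the smallest Feller index $r$ is below, equal to or above 3. For $r<3$, the threshold $\log^2n$ cannot be lowered. The proof rebuilds the sufficient statistic from corrected bridge means, and obtains the matching lower bound by revealing the bridges one at a time.

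*Keywords:* Cox–Ingersoll–Ross process, Le Cam distance, asymptotic equivalence, high-frequency observations, Bessel bridge, information loss

*2020 MSC:* Primary 62B15; Secondary 62M05, 60J60.

## 1. Experiment and main statement

Consider

$$dX_t=(a-bX_t)dt+\sqrt{2\sigma X_t}\,dW_t,\qquad X_0=x_0,\tag{1.1}$$

where $\sigma,x_0>0$ are known. Dividing $X$ by $\sigma$ preserves $b$ and the Feller index $r=a/\sigma$. We therefore take $\sigma=1$, put $\theta=(r,b)$ and $\nu=r-1$, and write $\mathbb P_\theta$ for the path law. The parameter ranges over

$$K=[r_-,r_+]\times[b_-,b_+],\qquad 1<r_-<r_+,\quad 0<b_-<b_+.$$

Let $0<\Delta\le1/2$, $t_k=k\Delta$ and $T=n\Delta$. Denote the law of $(X_{t_k})_{k=0}^n$ by $Q_{\theta,n}$ and that of $(X_t)_{t\le T}$ by $\mathbb P_{\theta,T}$. Since the sample is a function of the path, the Le Cam distance between the two experiments is

$$\delta(n,\Delta)=\inf_{\mathsf K}\sup_{\theta\in K}\|Q_{\theta,n}\mathsf K-\mathbb P_{\theta,T}\|.$$

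Here $\mathsf K$ runs over Markov kernels and $\|P-Q\|=\sup_{0\le f\le1}|Pf-Qf|$. The rate is

$$\rho_r(\Delta)=\begin{cases}\Delta^{r-1},&1<r<3,\\ \Delta^2\log(1/\Delta),&r=3,\\ \Delta^2,&r>3,\end{cases}\qquad\qquad \rho=\rho_{r_-}(\Delta).\tag{1.2}$$

To state the constant, let $I_\nu$ and $K_0$ be the modified Bessel functions. Put $\kappa_3=1/12$ and

$$v_\nu(\zeta)=\partial_\lambda^2\log I_{2\sqrt\lambda}(\zeta)\Big|_{\lambda=\nu^2/4},\qquad \kappa_r=\frac1{2^\nu\Gamma(r)}\int_0^\infty v_\nu(\zeta)\zeta^rI_\nu(\zeta)K_0(\zeta)\,d\zeta\quad(1<r<3).$$

Lemma 3.1 implies $0<\kappa_r<\infty$. With independent standard normal variables $G_1,G_2$, define

$$\gamma(r,b)=\begin{cases}\dfrac{r(r-1)^3\kappa_r\,b^{r-1}}{2\sqrt{2\pi e}},&1<r\le3,\\[3mm] \dfrac{b^2}{48}\,\mathbb E\Big|\dfrac{2(r-1)(2r-3)}{(r-2)(r-3)}(G_1^2-1)+G_2^2-1\Big|,&r>3.\end{cases}\tag{1.3}$$

**Theorem 1.1** (Main result).

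(i) *There are $c,C>0$, depending only on $K$ and $x_0$, such that for all $n\ge1$ and $0<\Delta\le1/2$,*

$$\delta(n,\Delta)\le C\big(\rho+e^{-cT}\sqrt\rho\big).$$

*In particular, the experiments are globally asymptotically equivalent whenever $\Delta\to0$.*

(ii) *If $\Delta=\Delta_n$ and $T=T_n$ satisfy*

$$\Delta_n\longrightarrow0,\qquad T_n/\log^2n\longrightarrow\infty,\tag{1.4}$$

*then*

$$\frac{\delta(n,\Delta_n)}{\rho_{r_-}(\Delta_n)}\longrightarrow\gamma(r_-,b_+)\in(0,\infty).\tag{1.5}$$

(iii) *If $r_-<3$, $T_n/\log n\to\infty$ and $T_n/\log^2n\to0$, then the ratio in* (1.5) *tends to $0$.*

Condition (1.4) holds for every scheme $\Delta_n=n^{-\alpha}$ with $0<\alpha<1$. For horizons of order $\log^2n$ or less, we obtain upper bounds only.

*Relation to earlier work.* Ning (2026, Theorem 1.1) proved local asymptotic normality (LAN) of the sampled experiment for $r>1$, assuming $\Delta_n\to0$ and $T_n\to\infty$. Earlier, Ben Alaya et al. (2020) required $r>(11+\sqrt{89})/2$. These results compare the two experiments to first order, in a $T^{-1/2}$-neighborhood of one point. Since the continuous experiment is LAN, part (i) contains that comparison. It extends it to all of $K$, with one kernel that does not depend on the parameter. Part (ii) gives the exact size of the remaining difference.

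The key estimate of Ning (2026, Proposition 3.2) bounds the mean-square error of score recovery, per unit time, by $C_\epsilon\Delta^{\epsilon/(\epsilon+2)}$ for $0<\epsilon<r-1$. Proposition 3.2 below replaces this by the exact order $\rho_r(\Delta)$. Ning and Shimizu (2026) obtain uniform LAN and an $O(\Delta^2)$ upper bound for CKLS diffusions with elasticity in $(1/2,1)$, where all inverse moments are finite.

Filling in the missing bridges and comparing path laws gives the bound $O(\sqrt\rho)$. The improvement to $\rho$ parallels the results of Helgeland (1982) and Mammen (1986) on additional independent observations. A Gaussian approximation with error $T^{-1/2}$ would not suffice for (1.5), because $\rho$ may be smaller than every power of $1/T$. Appendix B contains further comparisons and credits.

## 2. CIR inputs and the sufficient statistic

Constants $c,C>0$ may change from line to line and, unless indicated, depend only on $K$ and $x_0$. Let $(\mathcal F_t)$ be the natural filtration and $\mathcal G=\sigma(X_{t_k}:k\le n)$. A *grid interval* is an interval whose endpoints are sampling times. The invariant law $\pi_\theta$ is the gamma law with shape $r$ and rate $b$, and $\mathbb P^\pi_\theta$ is the stationary path law. For symmetric matrices, $M:M'=\operatorname{tr}(MM')$. Set

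$$A_{s,t}=\int_s^t(X_v^{-1},X_v)^\top dv,\qquad \eta=\eta(\theta)=\tfrac14(\nu^2,b^2)^\top.$$

The set $\eta(K)$ is again a rectangle, hence convex.

For $r,r'>1$ and $b,b'>0$, the finite-horizon laws from a common positive starting point are equivalent, with the Girsanov density (Ning, 2026, Lemma 2.1). By Itô's formula, the likelihood ratio on $[s,t]$ given $X_s$ satisfies

$$\log L_{s,t}(\theta',\theta)=-(\eta'-\eta)^\top A_{s,t}+\frac{r'b'-rb}2(t-s)+\frac{r'-r}2\log\frac{X_t}{X_s}-\frac{b'-b}2(X_t-X_s).\tag{2.1}$$

Thus the law of the path on $[s,t]$ given $(X_s,X_t,A_{s,t})$ does not depend on $\theta$. By *resampling* we mean drawing a path from a fixed version of this conditional law. Direct differentiation gives

$$\mu_\theta:=\nabla_\eta\frac{rb}2=\begin{pmatrix}b/\nu\\ r/b\end{pmatrix},\qquad \Sigma_\theta:=-\nabla_\eta\mu_\theta=\begin{pmatrix}2b/\nu^3&-2/(\nu b)\\-2/(\nu b)&2r/b^3\end{pmatrix},\qquad \Sigma_\theta^{-1}=\frac12\begin{pmatrix}\nu^3r/b&\nu^2b\\ \nu^2b&b^3\end{pmatrix}.\tag{2.2}$$

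Let $\varphi_\theta$ be the $\mathcal N_2(0,\Sigma_\theta)$ density. The next two lemmas are proved in Appendix A.

**Lemma 2.1** (Uniform CIR bounds)**.** *The following hold uniformly in $\theta\in K$, under both $\mathbb P_\theta$ and $\mathbb P_\theta^\pi$.*

(a) *The law of $X_t$ is at most $C(1+t^{-1/2})\pi_\theta$, and $\mathbb E[X_t^{-1}]\le C$.*

(b) *The joint law of $(X_v)_{v\le s}$ and $(X_{s+t+v})_{v\ge0}$ is within $Ce^{-ct}$ of the product of its first marginal and $\mathbb P^\pi_\theta$.*

(c) *With $\Xi_{s,t}=|A_{s,t}|_1+\sum_{v\in\{s,t\}}(X_v+|\log X_v|)$, we have $\mathbb E[e^{c\Xi_{s,t}}]\le e^{C(1+t-s)}$.*

(d) *For $t-s\ge1$, the vector $Z_{s,t}=(A_{s,t}-(t-s)\mu_\theta)/\sqrt{t-s}$ is bounded in $L^2$. It converges in law to $\mathcal N_2(0,\Sigma_{\theta_*})$ if $t-s\to\infty$ and $\theta\to\theta_*$.*

(e) *The observations in a grid interval of length $\ell\ge1$ yield a $K$-valued estimator with $\mathbb E|\hat\theta-\theta|^2\le C/\ell$.*

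**Lemma 2.2** (Smoothing)**.** *If $t-s=\ell\ge1$ and $\theta\in K$, there are probability densities $q_{x,y}$ on $\mathbb R^2$ such that*

$$\|\partial^\alpha q_{x,y}\|_{L^1}\le C\ell^{-|\alpha|/2}\quad(|\alpha|\le3),\qquad \mathbb E_\theta\big\|\mathcal L_\theta(A_{s,t}\mid X_s,X_t)-q_{X_s,X_t}\big\|\le Ce^{-c\ell}.$$

## 3. The exact error of score recovery

Given $\mathcal G$, the paths on the sampling intervals are independent bridges. Put

$$A_k=A_{t_k,t_{k+1}},\qquad m_{\theta,k}=\mathbb E_\theta[A_k\mid\mathcal G],\qquad V_{\theta,k}=\operatorname{Cov}_\theta(A_k\mid\mathcal G).$$

The last two quantities are functions of $(x,y)=(X_{t_k},X_{t_{k+1}})$. When $\theta$ is the true parameter, write $V_k=V_{\theta,k}$ and $R_k=A_k-m_{\theta,k}$. Also set

$$\bar V_k^j=\sup_{\theta'\in K}V_{\theta',k}^{jj}\quad(j=1,2),\qquad \bar V_k=\bar V_k^1+\bar V_k^2.$$

With $h=b\Delta/2$ and $\zeta=\frac{2\sqrt{xy}}\Delta\frac h{\sinh h}$, the noncentral chi-square transition density can be written as

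$$\frac1\Delta\,e^{rb\Delta/2}\Big(\frac yx\Big)^{\nu/2}e^{-b(y-x)/2}\,e^{F(\eta)},\qquad F(\eta)=\log\frac h{\sinh h}-\frac{x+y}\Delta h\coth h+\log I_\nu(\zeta).\tag{3.1}$$

Comparison with (2.1) shows that the $\theta'$-bridge has density $\exp\{-(\eta'-\eta)^\top A_k-F(\eta')+F(\eta)\}$ with respect to the $\theta$-bridge. Hence

$$m_{\theta,k}=-\nabla_\eta F,\qquad V_{\theta,k}=\nabla^2_\eta F=-\nabla_\eta m_{\theta,k}.\tag{3.2}$$

**Lemma 3.1** (Bridge covariance)**.** *Uniformly in $\theta\in K$,*

$$V_k^{11}=v_\nu(\zeta)\le C\,\frac{1+\log^+(1/\zeta)}{(1+\zeta)^3},\qquad V_k^{22}\le C\Delta^3(1+x+y),$$

*and $v_\nu(\zeta)=\frac43\zeta^{-3}+O(\zeta^{-4})$ as $\zeta\to\infty$. If $\Delta\to0$ and $x,y\to x_*>0$, then*

$$\Delta^{-3}V_k\longrightarrow\frac16\begin{pmatrix}x_*^{-3}&-x_*^{-1}\\-x_*^{-1}&x_*\end{pmatrix}.$$

*Proof.* Taking logarithms in Hankel's expansion (Olver, 1974, Chapter 7) gives

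$$\log I_\nu(\zeta)=\zeta-\frac12\log(2\pi\zeta)-\frac{16\eta_1-1}{8\zeta}-\frac{16\eta_1-1}{16\zeta^2}+\frac{(16\eta_1-1)(16\eta_1-25)}{384\zeta^3}+O(\zeta^{-4}).$$

The expansion is uniform for bounded complex $\nu$ and $|\arg\zeta|\le\pi/4$. By Cauchy's formula, $\partial_{\eta_1}$ and $\zeta\partial_\zeta$ may be applied termwise. On bounded $\zeta$-intervals, including $\zeta=0$, the power series shows that $\log I_\nu(\zeta)-\nu\log\zeta$ is smooth in $(\nu,\zeta)$. This proves the claims about $v_\nu$. It also gives $|(\zeta\partial_\zeta)^j\log I_\nu(\zeta)|\le C(1+\zeta)$ for $j=1,2$.

Since $h^2=\Delta^2\eta_2$, we have $\partial_{\eta_2}=\Delta^2\partial_{h^2}$. The functions

$$\frac h{\sinh h}=1-\frac{h^2}6+\frac{7h^4}{360}+\cdots,\qquad h\coth h=1+\frac{h^2}3-\frac{h^4}{45}+\cdots$$

are smooth in $h^2$, so the bound on $V_k^{22}$ follows. In the stated limit, $\zeta\sim2x_*/\Delta$. Thus $V_k^{11}\sim\Delta^3/(6x_*^3)$, $V_k^{12}\sim-\frac{\Delta^2}6\cdot\frac2\zeta$, and $V_k^{22}\sim\Delta^3x_*(\frac4{45}+\frac7{90})$. □

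Changing $\theta$ within $K$ multiplies $\zeta$ by a factor $e^{O(\Delta^2)}$. The two upper bounds in Lemma 3.1 therefore hold for $\bar V_k^1$ and $\bar V_k^2$ as well. Define

$$B_\Delta(\theta,\theta')=\Delta^{-1}\mathbb E^\pi_\theta[V_{\theta',0}],\qquad \Lambda_\theta=\begin{cases}\mathbf 1_{\{r=r_-\}}\,\kappa_{r_-}b^{r_-}\begin{pmatrix}1&0\\0&0\end{pmatrix},&r_-\le3,\\[4mm] \dfrac16\begin{pmatrix}\frac{b^3}{(r-1)(r-2)(r-3)}&-b/\nu\\-b/\nu&r/b\end{pmatrix},&r_->3.\end{cases}$$

**Proposition 3.2** (Sharp recovery error)**.**

(a) *Let $\theta\in K$ and $r_-\le p\le r$. Under $\mathbb P_\theta$ or $\mathbb P^\pi_\theta$, summation over a grid interval of length $\ell$ gives*

$$\sum_k\mathbb E\bar V_k^1\le C_p(1+\ell)\rho_p(\Delta),\qquad\sum_k\mathbb E\bar V_k^2\le C(1+\ell)\Delta^2,$$

*where $C_p$ is bounded for $p$ away from $3$. In particular, $\sum_k\mathbb E\bar V_k\le C(1+\ell)\rho$.*

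(b) *If $\Delta\to0$ and $\theta,\theta'\to\theta_*$ in $K$, then*

$$B_\Delta(\theta,\theta')=\rho\,\{\tau\Lambda_{\theta_*}+o(1)\}.$$

*Here $\tau=\tau(r,\Delta)\in[0,1]$ does not depend on $\theta'$, and $\tau\to1$ if $(r-r_-)\log(1/\Delta)\to0$.*

*Proof.* Multiply (3.1) by the density of $\pi_\theta$ at $x$. Substitute $(x,y)=(se^v,se^{-v})$ and use $\int_{\mathbb R}e^{-\lambda\cosh v}dv=2K_0(\lambda)$. This shows that under $\mathbb P_\theta^\pi$ the variable $\zeta$ has density

$$\frac{(e^{b\Delta}-1)^r}{2^\nu\Gamma(r)}\,\zeta^rI_\nu(\zeta)K_0(\zeta e^h).\tag{3.3}$$

It is at most $C\Delta^r$ on $(0,1]$. For $\zeta\ge1$,

$$2\zeta I_\nu(\zeta)K_0(\zeta e^h)=e^{-h/2}e^{-\zeta(e^h-1)}\{1+O(1/\zeta)\}.\tag{3.4}$$

*The upper bounds.* By Lemma 3.1, (3.3) and (3.4),

$$\Delta^{-1}\mathbb E_\theta^\pi\bar V_0^1\le C\Delta^{r-1}\Big(1+\int_1^\infty\zeta^{r-4}e^{-c\Delta\zeta}d\zeta\Big)\le C\Delta^{p-1}\Big(1+\int_1^\infty\zeta^{p-4}e^{-c\Delta\zeta/2}d\zeta\Big)\le C_p\rho_p(\Delta).$$

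The middle step uses $(\Delta\zeta)^{r-p}e^{-c\Delta\zeta/2}\le C$. Under $\mathbb P_\theta$, Lemma 2.1(a) handles $k\ge1$, since $\sum_k\Delta(1+t_k^{-1/2})\le C(1+\ell)$. For $k=0$, use $\bar V_0^1\le C\zeta^{-2}\le C\Delta^2/X_\Delta$. The bound for $\bar V_k^2$ follows from the bounded first moments.

*The limit for $r_-\le3$.* By (a) and Cauchy–Schwarz, all entries of $B_\Delta$ except $B_\Delta^{11}$ are $o(\rho)$. If $r_*>r_-$, so is $B_\Delta^{11}$, by (a) with a fixed $p\in(r_-,r_*)$. If $r_*=r_-<3$, dominated convergence against (3.3) gives the claim with $\tau=\Delta^{r-r_-}$.

Suppose $r_*=r_-=3$, and fix a large $M$. The ranges $\zeta\le M$ and $\zeta\ge1/(M\Delta)$ contribute $O_M(\Delta^2)$ to $B_\Delta^{11}$. Between them the integrand is

$$\frac{b_*^3}{12}\,\Delta^2(\Delta\zeta)^{r-3}\zeta^{-1}\{1+O(1/M)+o(1)\}.$$

Letting $M\to\infty$ gives the claim with

$$\tau=\frac1{\log(1/\Delta)}\int_1^{1/\Delta}(\Delta\zeta)^{r-3}\frac{d\zeta}\zeta\in[\Delta^{r-3},1].$$

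*The limit for $r_->3$.* We have $\Delta^{-3}\bar V_0\le C(1+X_0+X_\Delta+X_0^{-3}+X_\Delta^{-3})$, which is uniformly integrable under the stationary laws. The last assertion of Lemma 3.1 and the gamma moments give the claim with $\tau=1$. □

By (2.1), the continuous score minus its projection on $\mathcal G$ equals $-\operatorname{diag}(\nu/2,b/2)\sum_kR_k$. Choosing $r_-=r$, we see that its mean square is $O((1+T)\rho_r(\Delta))$, and that this order is attained under the stationary law.

The constant in (1.5) will arise as the maximum of

$$\beta(\theta)=\frac14\int_{\mathbb R^2}|\Lambda_\theta:\nabla^2\varphi_\theta|=\frac14\,\mathbb E|\lambda_1(G_1^2-1)+\lambda_2(G_2^2-1)|,$$

where $\lambda_1,\lambda_2$ are the eigenvalues of $\Sigma_\theta^{-1}\Lambda_\theta$. For $r=r_-\le3$ they are $r\nu^3\kappa_rb^{r-1}/2$ and $0$, and $\mathbb E|G_1^2-1|=4/\sqrt{2\pi e}$. For $r_->3$, the matrix $\Sigma_\theta^{-1}\Lambda_\theta$ is triangular, with

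$$\lambda_1=\frac{b^2}{6}\cdot\frac{r-1}{r-2}\cdot\frac{2r-3}{r-3},\qquad\lambda_2=\frac{b^2}{12}.$$

Here $\lambda_1$ decreases in $r$. The expectation is convex in $\lambda_1$ and minimal at $\lambda_1=0$, hence nondecreasing for $\lambda_1\ge0$. In all cases,

$$\max_K\beta=\beta(r_-,b_+)=\gamma(r_-,b_+).\tag{3.5}$$

Under (1.4), fix a multiple $w=w_n$ of $\Delta$ with

$$w/\log n\longrightarrow\infty,\qquad w/\sqrt T\longrightarrow0.$$

The *window of $k$* is the part of $[t_k-w,t_{k+1}+w]$ lying in the observation interval. Call a sequence *negligible* if it is $O(n^{-p})$ for every $p$. Examples are $e^{-cw}$ and $e^{Cw-c\sqrt T}$. Since $\rho\ge cn^{-2}$, a sum of $n$ uniformly negligible terms is $o(\rho)$. By Lemmas 2.1(c) and 3.1 and Jensen's inequality,

$$\mathbb E\exp\{c(|R_k|+\bar V_k)\}\le C.\tag{3.6}$$

**Lemma 3.3** (Decoupling)**.** *Assume* (1.4) *and work under $\mathbb P_\theta$ or $\mathbb P^\pi_\theta$, where $\theta\in K$ may depend on $n$. For $k$ in a subset of $\{0,\dots,n-1\}$, let $\xi_k$ be a function of $(X_{t_k},X_{t_{k+1}})$ with $|\xi_k|\le C\bar V_k$. Let $H_k,H_k^\circ$ be uniformly bounded, with $H_k^\circ$ depending only on the path outside $(t_k-w,t_{k+1}+w)$. If $\max_k\mathbb P(|H_k-H_k^\circ|>\varepsilon)$ is negligible for every $\varepsilon>0$, then*

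$$\sum_k\operatorname{Cov}(H_k,\xi_k)=o(T\rho).$$

*Proof.* Two applications of Lemma 2.1(b), with (3.6) and Cauchy–Schwarz, give $|\operatorname{Cov}(H_k^\circ,\xi_k)|\le Ce^{-cw}$. Also, $|\operatorname{Cov}(H_k-H_k^\circ,\xi_k)|$ is at most $C\varepsilon\mathbb E\bar V_k$ plus a negligible term. Sum using Proposition 3.2(a), and let $\varepsilon\to0$. □

## 4. Transfer from the sample to the path

**Lemma 4.1** (Bridge replacement)**.** *Let $[s,t]$ be a grid interval of length $\ell$, and let $\theta,\theta'\in K$. Under $\mathbb P_\theta$, keep the grid values and redraw the bridges on $[s,t]$ with parameter $\theta'$. Let $\widetilde A$ be the resulting value of $A_{s,t}$, and put*

$$u=\eta'-\eta,\qquad\omega^2=\sum_k\mathbb E_\theta[u_1^2\bar V_k^1+u_2^2\bar V_k^2].$$

*The laws of the original and redrawn paths are within $C\omega$ of each other, and*

$$\|\mathcal L(X_s,X_t,\widetilde A)-\mathcal L(X_s,X_t,A_{s,t})\|\le C\omega\big(\omega+\sqrt\rho+e^{-c\ell}\big).\tag{4.1}$$

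*Proof.* Let $f$ be a path functional with values in $[0,1]$. For $0\le\lambda\le1$, let $\psi(\lambda)$ be its conditional mean given $\mathcal G$ when the bridges have parameter $\eta+\lambda u$. Under these bridge laws, let $S$ be $u^\top A_{s,t}$ minus its conditional mean. Differentiation in the exponential family gives

$$\psi'=-\mathbb E[(f-\psi)S\mid\mathcal G],\qquad\psi''=\mathbb E[(f-\psi)S^2\mid\mathcal G].$$

Therefore

$$|\psi'|^2\vee|\psi''|\le2\sum_k(u_1^2\bar V_k^1+u_2^2\bar V_k^2).\tag{4.2}$$

This proves the first assertion, and also (4.1) when $\ell\le4$.

Let $\ell>4$ and $f=f(X_s,X_t,A_{s,t})$. Split $[s,t]$ at a grid point $t_*$ nearest its midpoint, and write $\sum_kR_k=R'+R''$ accordingly. By Taylor's formula and (4.2),

$$|\mathbb E_\theta[\psi(1)-\psi(0)]|\le|\mathbb E_\theta[f\,u^\top R']|+|\mathbb E_\theta[f\,u^\top R'']|+\omega^2.$$

Condition on the path outside $(t_*,t)$. Lemma 2.2 and Cauchy–Schwarz give

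$$\mathbb E_\theta[f\,u^\top R']=\mathbb E_\theta[g(A_{s,t_*})u^\top R']+O(\omega e^{-c\ell}),\qquad g(z)=\int f(X_s,X_t,z+z')q_{X_{t_*},X_t}(z')\,dz'.$$

The random function $g$ is $\mathcal G$-measurable and has Lipschitz constant at most $C\ell^{-1/2}$. Since $A_{s,t_*}-R'$ is $\mathcal G$-measurable and $\mathbb E_\theta[R'\mid\mathcal G]=0$, we may subtract $g(A_{s,t_*}-R')$ from $g(A_{s,t_*})$ in the expectation. Its absolute value is then at most

$$C\ell^{-1/2}\|R'\|_{L^2}\|u^\top R'\|_{L^2}\le C\omega\sqrt\rho.$$

The term containing $R''$ is treated in the same way, smoothing on $[s,t_*]$. □

The density $\mathbb E_\theta[L_{0,T}(\theta',\theta)\mid\mathcal G]$ describes a $\theta'$-sample filled in with $\theta$-bridges. The first assertion of the lemma, with the parameters interchanged, therefore gives

$$\mathbb E_\theta\big|L_{0,T}(\theta',\theta)-\mathbb E_\theta[L_{0,T}(\theta',\theta)\mid\mathcal G]\big|\le C\sqrt{T\rho}\,|\theta'-\theta|\qquad(T\ge1).\tag{4.3}$$

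This is a quantitative form of the transfer of LAN.

**Lemma 4.2** (Completion of one segment)**.** *Let $T\ge10$, and let $[s,t]$ be an initial or final grid interval of $[0,T]$ with length $1\le\ell\le(T+1)/2$. Suppose the sample is observed, possibly together with the path outside $[s,t]$. Additional observation of the path on $[s,t]$ changes the experiment by a Le Cam distance of at most*

$$C\big(\rho\sqrt{\ell/T}+e^{-c\ell}\sqrt\rho\big).$$

*Proof.* Compute the estimator $\hat\theta$ of Lemma 2.1(e) on a grid interval of length at least $T/5$, at distance at least $T/5$ from $[s,t]$. Generate $\widetilde A$ as in Lemma 4.1 with $\theta'=\hat\theta$. Resample the path on $[s,t]$ from $(X_s,X_t,\widetilde A)$, and keep the other data.

Let $Y$ be the value of $X$ at the inner endpoint of $[s,t]$. For fixed $\theta'$, let $e(y,\theta')$ be the distance between the two laws in (4.1) conditioned on $Y=y$. By the Markov property, the error of our kernel is at most $\mathbb E_\theta[e(Y,\hat\theta)]$.

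By (4.2), $\sup_{\theta'}e(Y,\theta')\le C\,\mathbb E_\theta[\sum_k\bar V_k\mid Y]^{1/2}$, which has $L^2$ norm at most $C\sqrt{\ell\rho}$. Lemma 2.1(b) and Cauchy–Schwarz thus allow us to treat $Y$ and $\hat\theta$ as independent, at cost $C\sqrt{\ell\rho}\,e^{-cT}$. For fixed $\theta'$, the mean of $e(Y,\theta')$ is the left side of (4.1), and $\omega^2\le C\ell\rho|\theta'-\theta|^2$. Integrate (4.1) over the law of $\hat\theta$, using $\mathbb E_\theta|\hat\theta-\theta|^2\le C/T$. □

Redrawing bridges adds noise. To reach the exact constant, we use conditional means on most of the interval and apply a small linear correction.

**Proposition 4.3** (Corrected bridge means)**.** *Assume* (1.4)*, and let $[0,\ell]$ be a grid interval with $T/2\le\ell\le T$. For $\theta,\theta'\in K$, put*

$$Y=\sum_km_{\theta',k},\qquad\widetilde A=Y+B_\Delta(\theta',\theta')\Sigma_{\theta'}^{-1}(Y-\ell\mu_{\theta'}),\tag{4.4}$$

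*and write $Z=Z_{0,\ell}$, $\widetilde Z=(\widetilde A-\ell\mu_\theta)/\sqrt\ell$ and $u=\sqrt\ell(\eta'-\eta)$. Fix $D<\infty$ and let*

$$e_n(\theta,\theta')=\sup_g\big|\mathbb E^\pi_\theta[g(X_0,X_\ell,\widetilde Z)-g(X_0,X_\ell,Z)]\big|,$$

*where $g$ ranges over measurable $[0,1]$-valued functions whose derivatives of orders one to three in the last argument are bounded by $D$. Then $e_n(\theta,\theta')\le C_D\rho(1+|u|)$. Moreover, for every $M<\infty$,*

$$\limsup_{n\to\infty}\ \sup_{\theta,\theta'\in K:\,|u|\le M}\ \frac{e_n(\theta,\theta')}\rho\le\gamma(r_-,b_+).$$

*Proof.* We suppress the first two arguments of $g$ and write $\mathbb E=\mathbb E^\pi_\theta$. Let $\widetilde V_k$ be the average of $V_{\cdot,k}$ over the segment from $\eta$ to $\eta'$. By (3.2),

$$\bar Z:=\frac{Y-\ell\mu_\theta}{\sqrt\ell}=\mathbb E[Z\mid\mathcal G]-\frac1\ell\sum_k\widetilde V_ku,\qquad \widetilde Z-\bar Z=B_\Delta(\theta',\theta')\Sigma_{\theta'}^{-1}\{\bar Z+\sqrt\ell(\mu_\theta-\mu_{\theta'})\}.\tag{4.5}$$

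A second-order expansion about $\mathbb E[Z\mid\mathcal G]$ gives $|\mathbb Eg(Z)-\mathbb Eg(\mathbb E[Z\mid\mathcal G])|\le C_D\rho$. By (4.5) and Proposition 3.2(a), $\mathbb E|\widetilde Z-\mathbb E[Z\mid\mathcal G]|\le C\rho(1+|u|)$. This proves the first bound.

For the second, it suffices to consider sequences with $\theta\to\theta_*$, bounded $u$, and arbitrary admissible $g=g_n$. Write $B=B_\Delta(\theta,\theta)$ and $\Sigma=\Sigma_{\theta_*}$.

*Replacing the bridges one at a time.* Obtain $Z_k$ from $Z$ by replacing $A_j$ with $m_{\theta',j}$ for $j<k$, and $A_k$ with $m_{\theta,k}$. Then

$$g(\bar Z)-g(Z)=\sum_k\big\{g(Z_k-\widetilde V_ku/\ell)-g(Z_k+R_k/\sqrt\ell)\big\}.$$

Given $\mathcal G$, the vector $R_k$ is centered and independent of $Z_k$. Taylor's formula gives

$$\mathbb E[g(\bar Z)-g(Z)]=-\frac1\ell\sum_k\mathbb E\Big[\nabla g(Z_k)^\top\widetilde V_ku+\frac12\nabla^2g(Z_k):V_k\Big]+o(\rho).\tag{4.6}$$

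Indeed, the remainder is $O(\sum_k\mathbb E[\ell^{-2}\bar V_k^2+\ell^{-3/2}|R_k|^3])$. Truncating $\bar V_k$ and $|R_k|$ at $w$ and using (3.6), we bound it by $O(w\rho/\sqrt\ell)$ plus a negligible term.

*Decoupling.* Remove from $Z_k$ the centered summands in the window of $k$, and call the result $Z_k^\circ$. If $S$ is the integral of $X^{-1}+X$ over the window, then

$$\sqrt\ell\,|Z_k-Z_k^\circ|\le Cw+S+\mathbb E_\theta[S\mid\mathcal G]+\mathbb E_{\theta'}[S\mid\mathcal G].$$

Take $c$ from Lemma 2.1(c). Once $|\eta'-\eta|\le c/3$, the bridge density and Jensen's inequality give

$$e^{c\mathbb E_{\theta'}[S\mid\mathcal G]/3}\le\mathbb E_{\theta'}[e^{cS/3}\mid\mathcal G]\le\mathbb E_\theta[e^{2cS/3}\mid\mathcal G]\,\mathbb E_\theta[e^{cS/3}\mid\mathcal G]\le\mathbb E_\theta[e^{cS}\mid\mathcal G].$$

Thus each of the three random terms has a fixed exponential moment bounded by $e^{Cw}$. It follows that $\mathbb P(|Z_k-Z_k^\circ|>\varepsilon)$ is uniformly negligible.

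The indices within time $w$ of $0$ or $\ell$ contribute $O(w\rho/\ell)$ to (4.6). For the others, Lemma 3.3 applies to the entries of $\nabla g(Z_k)$ and $\nabla^2g(Z_k)$. Also $\max_k\mathbb E|Z_k-Z|=O(\sqrt\rho)$, and $\ell^{-1}\sum_k\mathbb E\widetilde V_k=B+o(\rho)$ by Proposition 3.2(b). Hence

$$\mathbb E[g(\bar Z)-g(Z)]=-\mathbb E\Big[\nabla g(Z)^\top Bu+\frac12B:\nabla^2g(Z)\Big]+o(\rho).\tag{4.7}$$

*The correction.* By (2.2), $\sqrt\ell(\mu_\theta-\mu_{\theta'})=\Sigma u+o(1)$. Since $\bar Z-Z\to0$ in $L^1$, (4.5) and Proposition 3.2(b) give

$$\widetilde Z-\bar Z=B\Sigma^{-1}Z+Bu+o_{L^1}(\rho).$$

Expand $g$ to first order, using the $L^2$ bound on $Z$, and add (4.7). The terms containing $u$ cancel, leaving

$$\mathbb E[g(\widetilde Z)-g(Z)]=\mathbb E\Big[\nabla g(Z)^\top B\Sigma^{-1}Z-\frac12B:\nabla^2g(Z)\Big]+o(\rho).\tag{4.8}$$

Deleting the first and last $w$ time units from $Z$ changes it by $o(1)$ in $L^2$. By Lemma 2.1(b), the result is independent of $(X_0,X_\ell)$ up to a negligible total variation error. After division by $\rho$, the integrands in (4.8) are locally equicontinuous in $Z$ and have uniformly linear growth. Lemma 2.1(d) therefore lets us replace $Z$ on the right by an independent $\mathcal N_2(0,\Sigma)$ vector. Gaussian integration by parts turns that side into

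$$\frac12\int\mathbb E[g(X_0,X_\ell,z)]\;B:\nabla^2\varphi_{\theta_*}(z)\,dz+o(\rho).$$

Since $0\le g\le1$ and $\int\nabla^2\varphi_{\theta_*}=0$, its absolute value is at most $\frac14\int|B:\nabla^2\varphi_{\theta_*}|+o(\rho)$. Proposition 3.2(b) and (3.5) finish the proof. □

## 5. The matching lower bound

**Proposition 5.1** (Gain from observing the bridges)**.** *Under* (1.4)*, $\liminf_n\delta(n,\Delta_n)/\rho\ge\gamma(r_-,b_+)$.*

*Proof.* Evaluate $\Sigma,\Lambda,\varphi$ at $\theta_*=(r_-,b_+)$. Fix distinct $z_1,\dots,z_m\in\mathbb R^2$, and put $u_i=\Sigma^{-1}z_i$ and $M=\max_i|u_i|$. Define parameters by

$$\eta(\theta_0)=\eta(\theta_*)+(M,-M)^\top/\sqrt T,\qquad\eta(\theta_i)=\eta(\theta_0)-u_i/\sqrt T.$$

They lie in $K$ for large $n$. We take $\theta_0$ as the true parameter and write $\mathbb E=\mathbb E_{\theta_0}$. By (1.4), Proposition 3.2(b) applies with $\tau\to1$. For $t_k\ge w$, Lemma 2.1(b) and (3.6) show that $\mathbb EV_k$ differs negligibly from its stationary value. The earlier indices contribute $O(w\rho)$ to the sum. Thus

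$$\frac1T\sum_k\mathbb EV_k=\rho\{\Lambda+o(1)\}.\tag{5.1}$$

Let $L=(L_{0,T}(\theta_i,\theta_0))_{i\le m}$ and $\boldsymbol\varphi(z)=(\varphi(z-z_i))_{i\le m}$. By (2.1), (2.2) and Lemma 2.1,

$$\log L_i=u_i^\top Z_{0,T}-\tfrac12u_i^\top\Sigma u_i+o_{\mathbb P}(1),\qquad L\xrightarrow{\mathcal L}\boldsymbol\varphi(N)/\varphi(N),\quad N\sim\mathcal N_2(0,\Sigma).\tag{5.2}$$

*Reduction to convex functions.* Let $\Phi$ be smooth, convex and homogeneous of degree one on $(0,\infty)^m$, with $0\le\partial_i\Phi\le1/m$. Then $\nabla\Phi(l')^\top l\le\Phi(l)$, with equality when $l'=l$. Put $L^{(k)}=\mathbb E[L\mid\mathcal G\vee\mathcal F_{t_k}]$. If a kernel $\mathsf K$ has error at most $\delta'$ on $K$, then

$$\mathbb E\Phi(L)=\sum_i\mathbb E_{\theta_i}[\partial_i\Phi(L)]\le\delta'+\sum_i\mathbb E\big[L_i^{(0)}\,\mathsf K(\partial_i\Phi(L))\big]\le\delta'+\mathbb E\Phi(L^{(0)}).$$

As $(L^{(k)})$ is a martingale ending at $L$, it follows that $\delta\ge\sum_k\mathbb ED_k$, where

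$$D_k=\Phi(L^{(k+1)})-\Phi(L^{(k)})-\nabla\Phi(L^{(k)})^\top(L^{(k+1)}-L^{(k)})\ge0.$$

*Revealing one bridge.* By the bridge density and (3.2),

$$L_i^{(k+1)}=L_i^{(k)}\exp\{u_i^\top R_k/\sqrt T-y_{k,i}\},\qquad0\le y_{k,i}\le C\bar V_k/T,$$

where constants may now depend on the $u_i$ and $\Phi$. Define the nonnegative definite matrix

$$H(l)=\sum_{i,j}l_il_j\,\partial_{ij}\Phi(l)\,u_iu_j^\top.$$

Let $\chi:(0,\infty)^m\to[0,1]$ be continuous with compact support. On $\{|R_k|\vee\bar V_k\le w\}$, Taylor's formula gives, with a uniform $o(1)$,

$$D_k\ge\chi(L^{(k)})D_k\ge\frac1{2T}R_k^\top(\chi H)(L^{(k)})R_k-o(1)\frac{|R_k|^2+\bar V_k}T.$$

On the complementary event, $D_k\ge0$, and the right side has negligible expectation by (3.6). Since $R_k$ and $L^{(k)}$ are independent given $\mathcal G$,

$$\delta\ge\frac1{2T}\sum_k\mathbb E\big[(\chi H)(L^{(k)}):V_k\big]-o(\rho).\tag{5.3}$$

Each $L_i^{(k)}$ is a product of factors, each depending only on the path over one sampling interval. If $[s,t]$ is the window of $k$, the product of its factors is

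$$P_{k,i}=\mathbb E[L_{s,t}(\theta_i,\theta_0)\mid\mathcal G\vee\mathcal F_{t_k}].$$

By (2.1), $|\log L_{s,t}(\theta_i,\theta_0)|\le C(w+\Xi_{s,t})/\sqrt T$. For a small $c>0$, Jensen's inequality and Lemma 2.1(c) give $\mathbb E[P_{k,i}^{\pm c\sqrt T}]\le e^{Cw}$. Hence $\mathbb P(|\log P_{k,i}|>\varepsilon)$ is uniformly negligible.

The function $\chi H$ is bounded and uniformly continuous in $\log l$. Lemma 3.3 therefore factorizes the expectations in (5.3), with $H_k^\circ$ obtained by omitting the window factors. By (4.3),

$$\max_k\mathbb E|L^{(k)}-L|\le2\,\mathbb E|L^{(0)}-L|\longrightarrow0.$$

Use (5.1) and (5.2), and then let $\chi\uparrow1$. Since $H$ is homogeneous of degree one, we obtain

$$\liminf_n\frac\delta\rho\ge\frac12\int\Lambda:H(\boldsymbol\varphi(z))\,dz.\tag{5.4}$$

*Integration by parts.* We have $\nabla\varphi(z-z_i)=\varphi(z-z_i)(u_i-\Sigma^{-1}z)$ and $\sum_jl_j\partial_{ij}\Phi(l)=0$. Consequently,

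$$\nabla^2[\Phi(\boldsymbol\varphi(z))]=H(\boldsymbol\varphi(z))+\sum_i\partial_i\Phi(\boldsymbol\varphi(z))\nabla^2\varphi(z-z_i).$$

Integrate against dilations of a smooth cutoff that increase to one. The left side tends to zero because $\Phi(\boldsymbol\varphi)$ is integrable. With $\psi=-\frac12\Lambda:\nabla^2\varphi$, inequality (5.4) becomes

$$\liminf_n\frac\delta\rho\ge\sum_i\int\partial_i\Phi(\boldsymbol\varphi(z))\,\psi(z-z_i)\,dz.\tag{5.5}$$

*Choice of the decision problem.* The set

$$\{\psi>0\}=\{z:z^\top\Sigma^{-1}\Lambda\Sigma^{-1}z<\operatorname{tr}(\Sigma^{-1}\Lambda)\}$$

is open, convex and symmetric. Let $U$ be its intersection with a large open ball centered at zero, and set

$$\Phi_0(l)=\max_{d\in\mathbb R^2}\frac1m\sum_i\mathbf 1_U(d-z_i)\,l_i.$$

This is a maximum of finitely many linear forms. The functions $\varphi(\cdot-z_i)$ are analytic and linearly independent, so the maximizing form at $\boldsymbol\varphi(z)$ is unique for almost every $z$. Let $d(z)$ be a measurable maximizer.

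Apply (5.5) to $\Phi(l)=\mathbb E\Phi_0(l_1\xi_1,\dots,l_m\xi_m)$, where the $\xi_i$ are independent lognormal variables with mean one. This function has all the required properties. As the variances tend to zero, $\nabla\Phi\to\nabla\Phi_0$ wherever the maximizing form is unique. Dominated convergence gives

$$\liminf_n\frac\delta\rho\ge\frac1m\sum_i\int\mathbf 1_U(d(z)-z_i)\,\psi(z-z_i)\,dz.\tag{5.6}$$

Now take $\{z_i\}=j^{-1}\mathbb Z^2\cap[-j,j]^2$ and let $j\to\infty$. Uniformly in $d\in\mathbb R^2$ and $|z|_\infty\le j-\sqrt j$,

$$j^{-2}\sum_i\mathbf 1_U(d-z_i)\varphi(z-z_i)-(\mathbf 1_U*\varphi)(d-z)\longrightarrow0.$$

The function $\mathbf 1_U*\varphi$ is even, log-concave and analytic, and it vanishes at infinity. Its only maximizer is $0$: a second one would make it constant on a segment, hence on a line. Therefore $d(z)-z\to0$ uniformly on $|z|_\infty\le j-\sqrt j$.

Since $\partial U$ is a null set, the integrals in (5.6) tend to $\int_U\psi$, uniformly over $|z_i|_\infty\le j-2\sqrt j$. The other integrals are bounded and form a vanishing fraction of the total. Finally, enlarging the ball gives the lower bound $\int\psi_+=\frac12\int|\psi|=\beta(\theta_*)$. This equals $\gamma(r_-,b_+)$ by (3.5). □

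*Proof of Theorem 1.1. Part* (i). If $T<10$, fill in the bridges with a fixed $\theta'\in K$. Lemma 4.1 bounds the error by $C\sqrt\rho$. If $T\ge10$, split $[0,T]$ at a grid point nearest $T/2$. Apply Lemma 4.2 to the two halves in turn, and use the triangle inequality.

*Part* (ii). Proposition 5.1 gives the lower bound. For the upper bound, fix $0<\varepsilon<1/5$, and let $s_1,s_2$ be grid points nearest $\varepsilon T$ and $2\varepsilon T$. By Lemma 4.2, we may suppose that the path on $[0,s_2]$ is observed, at cost $C\sqrt\varepsilon\rho+o(\rho)$.

In this intermediate experiment, compute $\hat\theta$ on $[0,s_1]$. Form the statistic $\widetilde A$ of (4.4) on $[s_2,T]$, with $\theta'=\hat\theta$ and $\ell=T-s_2$. Resample the whole path from $(x_0,X_T,A_{0,s_2}+\widetilde A)$. The error is at most

$$\sup_{0\le f\le1}\big|\mathbb E_\theta[f(X_T,A_{0,s_2}+\widetilde A)-f(X_T,A_{0,T})]\big|.\tag{5.7}$$

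Condition on the path outside $(s_1,s_2)$ and apply Lemma 2.2. Up to $O(e^{-c\varepsilon T})$, the expectation becomes $\mathbb E_\theta[g(X_{s_2},X_T,\widetilde Z)-g(X_{s_2},X_T,Z_{s_2,T})]$, where

$$g(x,y,z)=\int f\big(y,\,A_{0,s_1}+z'+\ell\mu_\theta+\sqrt\ell\,z\big)\,q_{X_{s_1},x}(z')\,dz'.$$

This random function is $\mathcal F_{s_1}$-measurable, and its first three derivatives in $z$ are bounded by a constant depending only on $\varepsilon$, $K$ and $x_0$. By Lemma 2.1(b), at a further cost $O(e^{-c\varepsilon T})$, the path after $s_2$ may be taken stationary and independent of $\mathcal F_{s_1}$. Thus (5.7) is at most $\mathbb E_\theta[e_n(\theta,\hat\theta)]+o(\rho)$, uniformly on $K$.

The vector $u=\sqrt\ell(\eta(\hat\theta)-\eta(\theta))$ satisfies $\mathbb E_\theta|u|^2\le C/\varepsilon$. Splitting at $|u|=M\ge1$ and using both bounds of Proposition 4.3 yields

$$\limsup_n\frac\delta\rho\le C\sqrt\varepsilon+\gamma(r_-,b_+)+\frac{C_\varepsilon}M.$$

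Let $M\to\infty$ and then $\varepsilon\to0$.

*Part* (iii). Use Lemma 4.1 on $[0,T]$ with the fixed parameter $\theta'=(r_-,b_-)$, and resample. Fix $p\in(r_-,3)$. Proposition 3.2(a) and $\sup_{x\ge0}x^2\Delta^x\le C/\log^2(1/\Delta)$ give, uniformly on $K$,

$$\omega^2\le CT\big\{(r-r_-)^2\Delta^{(r\wedge p)-1}+\Delta^2\big\}\le\frac{CT\rho}{\log^2(1/\Delta)}.$$

The assumptions imply $\log(1/\Delta)\sim\log n$, so $\omega=o(\sqrt\rho)$. They also imply $e^{-cT}=o(\sqrt\rho)$. Now (4.1) gives $\delta=o(\rho)$. □

# A Technical proofs

## A.1 Uniform CIR bounds

*Proof of Lemma 2.1.* Put $q=e^{-bt/2}$, $c_t=b/(1-q^2)$ and $\zeta=2c_tq\sqrt{xy}$. The transition density relative to $\pi_\theta$ is the symmetric kernel

$$k_t(x,y)=\Gamma(r)(c_t/b)^r\,e^{-c_tq^2(x+y)}(\zeta/2)^{-\nu}I_\nu(\zeta).$$

Its eigenfunctions are the Laguerre polynomials, with simple eigenvalues $e^{-jbt}$, $j\ge0$.

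(a) Only the fixed initial value needs proof. Since $\zeta^{-\nu}I_\nu(\zeta)\le Ce^\zeta(1+\zeta)^{1/2-r}$,

$$k_t(x_0,y)\le Cc_t^r(1+\zeta)^{1/2-r}\exp\{-c_t(q\sqrt y-\sqrt{x_0})^2\}.$$

If $q\sqrt y\ge\sqrt{x_0}/2$, then $\zeta\ge c_tx_0$, and the right side is at most $Cc_t^{1/2}\le C(1+t^{-1/2})$. Otherwise it is at most $Cc_t^re^{-c_tx_0/4}\le C$.

The law of $X_t$ is a gamma law with rate $c_t$ and random shape $r+N$, where $N$ is Poisson with mean $c_tq^2x_0$. Since $c_t=b+c_tq^2$, we obtain, for $\lambda=b_-/2$,

$$\mathbb EX_t^{-1}=\mathbb E\frac{c_t}{\nu+N}\le\frac{Cc_t}{1+c_tq^2x_0}\le C,\qquad\mathbb Ee^{\lambda X_t}=\Big(1-\frac\lambda{c_t}\Big)^{-r}\exp\frac{\lambda q^2x_0}{1-\lambda/c_t}\le C.\tag{A.1}$$

Both moments are also bounded under $\pi_\theta$.

(b) For $s,t\ge1$, the Markov property and (a) bound the distance by

$$C\|k_t-1\|_{L^2(\pi_\theta\otimes\pi_\theta)}=C\Big(\sum_{j\ge1}e^{-2jbt}\Big)^{1/2}\le Ce^{-b_-t}.$$

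If $s<1$, enlarge the past to $[0,1]$. Bounded values of $t$ are covered by increasing $C$.

(c) Let $S=\Xi_{s,t}-|A_{s,t}|_1$. The ratio (2.1) with $(\nu',b')=(\nu/2,b/2)$ has mean one. Hence $\mathbb E\exp\{c|A_{s,t}|_1-CS\}\le e^{C(t-s)}$. By (A.1), $S$ has a bounded exponential moment. Hölder's inequality gives the claim with a smaller $c$.

(d) Itô's formula gives

$$A_{s,t}-(t-s)\mu_\theta=\begin{pmatrix}\nu^{-1}\log(X_t/X_s)\\b^{-1}(X_s-X_t)\end{pmatrix}+\int_s^t\begin{pmatrix}-\nu^{-1}\sqrt{2/X_v}\\b^{-1}\sqrt{2X_v}\end{pmatrix}dW_v.$$

The $L^2$ bound follows from (A.1). It implies that the bracket of the martingale, divided by $t-s$, converges in probability to $\Sigma_{\theta_*}$. The martingale central limit theorem applies.

(e) The linear equations for the first two moments give

$$|\mathbb E[X_{s+t}^j\mid\mathcal F_s]-\pi_\theta(x^j)|\le Ce^{-ct}(1+X_s^2),\qquad j=1,2.$$

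Thus the grid averages of $X$ and $X^2$ estimate $r/b$ and $r(r+1)/b^2$ with mean-square error at most $C/\ell$. This moment map has a Lipschitz inverse on the image of $K$. A minimum-distance estimator over $K$ therefore has the required error. □

## A.2 Smoothing

*Proof of Lemma 2.2.* We may assume $\ell$ is large; otherwise any fixed Gaussian density will do. Let $J=[1,2]$.

*A uniform component.* We first find a square $S$ with sides parallel to the axes, its uniform law $\phi$, and $c_0>0$ such that

$$\mathcal L_\theta(A_{0,4}\mid X_0=x,X_4=y)\ge c_0\,\lambda_{x,y}*\phi\qquad(x,y\in J,\ \theta\in K),\tag{A.2}$$

for some probability measures $\lambda_{x,y}$.

The process $Y=\sqrt{2X}$ has unit diffusion coefficient and drift $(r-\frac12)/Y-bY/2$. Restrict to paths for which $X$ stays in $(1/2,3)$. By Girsanov's theorem and Itô's formula, the bridge of $Y$ on this event dominates a fixed multiple of the Brownian bridge, uniformly in $x,y\in J$ and $\theta\in K$. It suffices to prove (A.2) for the restricted Brownian bridge.

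Let $\alpha_{x,y}$ be the subprobability law of $A_{0,1}$ under the restricted Brownian bridge of length one. Expand the bridge in its Lévy–Ciesielski series. The derivative of $A_{0,1}$ in the direction of a basis function $e$ is $\int_0^1(-4Y^{-3},Y)^\top e\,dt$. Almost surely $Y^{-3}$ and $Y$ are linearly independent, and the basis functions are total in $L^2$. Hence some pair of Gaussian coefficients has a nonzero Jacobian. Conditioning on the other coefficients and applying the inverse function theorem, for each of the countably many pairs, shows that $\alpha_{x,y}$ is absolutely continuous.

Thus $\alpha_{x_1,x_2}*\alpha_{x_2,x_3}$ has a nonzero lower semicontinuous density. For some integer $j$, it dominates $1/j$ times the uniform law on a rational square. By countability, one square and one $j$ work for a set of $(x_1,x_2,x_3)\in J^3$ of positive measure. For $x,y\in J$, the bridge density of the positions at times $1,2,3$ is bounded below on $J^3$. So are the masses of $\alpha_{x,x_1}$ and $\alpha_{x_3,y}$. Integration proves (A.2).

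*Counting the components.* Place $m=\lfloor(\ell-1)/4\rfloor$ consecutive blocks of length four in $[s+1,t]$. Given their endpoints, mark each block having both endpoint values in $J$, independently with probability $c_0$. By (A.2), we can realize the correct joint law so that each marked block contributes an independent summand with law $\phi$.

Let $N$ be the number of marked blocks. By Lemma 2.1(a), $\mathbb E[2^{-N}]\le C\langle1,\mathsf U^m1\rangle_{\pi_\theta}$, where $\mathsf U$ has the nonnegative symmetric kernel $k_4(1-\frac{c_0}2\mathbf 1_{J\times J})$. If $f\ge0$, $\pi_\theta(f^2)=1$ and $v=\operatorname{Var}_{\pi_\theta}f$, then

$$\langle f,\mathsf Uf\rangle_{\pi_\theta}\le1-(1-e^{-4b})v-c\,\pi_\theta(f\mathbf 1_J)^2,\qquad\pi_\theta(f\mathbf 1_J)\ge\pi_\theta(J)\sqrt{1-v}-\sqrt v.$$

It follows that $\|\mathsf U\|\le1-c$. Markov's inequality gives $\mathbb P(N<N_0)\le Ce^{-c\ell}$, where $N_0=\lfloor c_1\ell\rfloor$ and $c_1>0$ is small.

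On $\{N\ge N_0\}$, the law of $A_{s,t}$ given $X_s$, $X_t$, the block endpoints and the marks has $\phi^{*N_0}$ as a convolution factor. On the complementary event, replace that law by $\phi^{*N_0}$. Averaging given $(X_s,X_t)=(x,y)$ defines $q_{x,y}$ and proves the total variation bound.

Finally, $\phi^{*j}$ is a product of two unimodal densities, each bounded by $Cj^{-1/2}$. Its first derivatives therefore have $L^1$ norm at most $Cj^{-1/2}$. Split $\phi^{*N_0}$ into three comparable convolution factors and put at most one derivative on each. □

# B Related literature

**Information lost by sampling.** For regular scalar diffusions, the $\Delta^2$ cost of sampling in drift estimation goes back to Dacunha-Castelle and Florens-Zmirou (1986); see also Aït-Sahalia and Mykland (2003). The case $r>3$ of Proposition 3.2 has this classical form. Its coefficient contains $\pi_\theta(x^{-3})$, which is infinite for $r\le3$. Formula (3.1) and the resulting Laplace transform of the bridge integrals are classical (Yor, 1980; Pitman and Yor, 1982). In particular, $v_\nu$ is the variance of a rescaled, exponentially tilted Hartman–Watson law.

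**Equivalence of diffusion experiments.** Genon-Catalot and Larédo (2014) prove global equivalence of sampled, continuous and Euler experiments with nonparametric drift. They require $n\Delta_n^2\to0$ and a diffusion coefficient bounded away from zero, which excludes (1.1). Estimating the parameter on one part of the data in order to transform another, as in Lemma 4.2, follows the globalization method of Nussbaum (1996).

**Additional observations.** Le Cam (1974) bounded the value of $m$ additional independent observations by a multiple of $\sqrt{m/n}$. Helgeland (1982) and Mammen (1986) obtained deficiencies of order $m/n$. Modifying a sufficient statistic and then resampling is a standard device, used systematically by Axelrod et al. (2022). The expression $\beta$ is the first-order form of the deficiency between two nearby Gaussian shifts, and the last step of Section 5 adapts the flat-prior argument for translation experiments; see Torgersen (1991). Lemma 2.2 uses the splitting method familiar from total variation central limit theorems (Bally and Caramellino, 2016), and (4.6) is Lindeberg's replacement argument.
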